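# Optimal Trade-off between Report Error and Distribution Estimation for Bounded Numerical Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a randomized report of a bounded number has two uses. It stands in for one user's value, and it helps to estimate the distribution of the population. Recent work tunes piecewise-based mechanisms for the first use and argues that three pieces are then optimal for both.

This paper determines the exact trade-off between the two uses. Fix any $\varepsilon>0$ and any bound $D$ on the report error above the smallest feasible one. On both the interval and the circle, the minimax Wasserstein error from $n$ users is $(\Lambda(D)+o(1))\log n/\sqrt{2\pi^3 n}$, where $\Lambda$ is given by a variational formula. The lower bound covers all sequentially interactive protocols and all estimators. A non-interactive piecewise-based mechanism attains it.

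On the circle, we also solve the problem at the smallest report error. There the Wasserstein error is at least of order $n^{-1/4}$. For absolute report error, it does not tend to zero when $e^{\varepsilon/2}$ is rational. Finally, the optimal error with $m$ pieces has order $(nm)^{-1/3}+\log n/\sqrt n$. The optimal rate therefore needs on the order of $\sqrt n/\log^3 n$ pieces.

**Keywords:** local differential privacy, piecewise-based mechanisms, distribution estimation, circular data

## 1 Introduction

A service that collects a sensor reading or a direction under LDP wants each report to be close to the true value. It also wants to learn how the values are distributed. Piecewise-based mechanisms such as PM [2] and the square wave mechanism SW [3] are natural candidates for both tasks. They sample with high density from an interval that moves with the input, and with low density elsewhere.

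Zheng, Mishra and Hu [1] asked whether more pieces would help. They minimized the worst-case error of a report and found numerically that three pieces suffice. They then argued that the resulting mechanism, OGPM, is also optimal for distribution estimation, because it keeps every report as close as possible to its input. Their collector uses the reports without post-processing.

A collector who knows the mechanism can do better than use the raw reports, whose distribution is biased. Hierarchical protocols achieve error of order $\log n/\sqrt n$ [4, 5], but their messages are not designed to approximate the inputs. This leaves the question behind [1]: *how well can a distribution be learned from reports that must each be accurate, and how many pieces does that take?*

We answer both parts. The governing quantity is the *privacy slack* of a mechanism, which measures how far its probabilities lie from the two limits that LDP permits. Slack can carry fine information about the input at almost no cost in report error. Our contributions are as follows.

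- *(Exact trade-off)* We determine the minimax Wasserstein error, including its leading constant, for every report error above the minimum. This holds for every $\varepsilon$ and on both domains (Theorem 3.2).
- *(Circular domain)* We reduce the constant to a concave program. For absolute error, an excess report error $\delta$ gives a constant of order $\delta^{-1/4}$. At $\delta=0$, the rate is governed by rational approximations to $e^{\varepsilon/2}$ (Theorems 4.1–4.3).
- *(Optimal piece number)* We give matching bounds for $m$-piece mechanisms. In particular, no estimator brings PM, SW or OGPM below order $n^{-1/3}$ (Theorem 5.1).

**Structure.** Section 2 gives the model. Section 3 derives the trade-off, Section 4 evaluates it on the circle, and Section 5 counts pieces. Appendix A contains the full proofs.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $n$ users with independent values drawn from an arbitrary unknown distribution $P$ on $[0,1)$. The *classical domain* has distance $d(x,y)=|x-y|$. The *circular domain* has distance $d(x,y)=\|x-y\|$, where $\|\cdot\|$ is the distance to the nearest integer.

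A mechanism $\mathcal M$ maps a value to a random message in a standard Borel space. The message contains a *report* $Y\in[0,1)$, and it may contain anything else. Fix a strictly increasing, $\lambda$-Lipschitz loss $\ell:[0,1]\to[0,1]$, such as absolute or square error. The *report error* is
$$Err(\mathcal M)=\sup_x \mathbb E_x\,\ell(d(Y,x)).$$

Distribution error is measured by the Wasserstein distance $W_1(P,P')$, the supremum of $\int\chi\,d(P-P')$ over 1-Lipschitz functions $\chi$. In terms of distribution functions, it equals $\int_0^1|F-F'|$ on the classical domain and $\min_b\int_0^1|F-F'-b|$ on the circular domain.

### 2.2 Local Differential Privacy

Throughout, $\varepsilon>0$ is fixed, logarithms are natural, and
$$K=e^\varepsilon,\qquad B=\frac{(K-1)^2}{4K}=\sinh^2(\varepsilon/2).$$

**Definition 2.1.** A mechanism is $\varepsilon$-LDP if $\Pr[\mathcal M(x)\in E]\le K\Pr[\mathcal M(x')\in E]$ for all inputs $x,x'$ and all events $E$.

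Let $D_*$ be the infimum of $Err$ over $\varepsilon$-LDP mechanisms. In a *protocol*, users send one message each, in turn. Each user's mechanism may depend on earlier messages and on public randomness. Define
$$\mathcal R_n(D)=\inf\ \sup_P\ \mathbb E\,W_1(\hat P,P).$$
The infimum is over all estimators $\hat P$ and all protocols whose mechanisms, for every history, are $\varepsilon$-LDP and have $Err\le D$.

### 2.3 Piecewise-based Mechanisms

**Definition 2.2.** An *$m$-piece mechanism* outputs a single number in a bounded interval or on the circle. For each input, its density is a step function with at most $m$ pieces. Both the breakpoints and the levels may depend on the input.

This includes the generalized piecewise-based mechanisms of [1]. We write $\mathcal R_{n,m}(D)$ for the minimax error when, as in [1–3], all users apply the same $m$-piece mechanism independently.

**Limitation of OGPM.** On the classical domain, OGPM gives the same output law to all inputs in an initial interval $[0,C)$. It therefore admits no consistent distribution estimator. Section 4.2 finds a subtler obstruction on the circle.

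## 3 Optimal Trade-off

### 3.1 Framework

The trade-off is expressed through finite objects that do not depend on $n$. Divide the domain into $R$ cells $A_c=[c/R,(c+1)/R)$, and put $\ell_c(y)=\sup_{x\in A_c}\ell(d(y,x))$.

**Definition 3.1.** An $R$-cell *design* $\Delta$ has finitely many outputs $j$. Each output has a location $y_j$, a floor $a_j>0$ and probabilities $q_{jc}\in[a_j,Ka_j]$, with $\sum_jq_{jc}=1$ for every $c$. Its error and its *slacks* are
$$Err(\Delta)=\max_c\sum_jq_{jc}\,\ell_c(y_j),\qquad v_{jc}=(Ka_j-q_{jc})(q_{jc}-a_j).$$
For a probability vector $p$ on the cells, put
$$Q_j(p)=\sum_cp_cq_{jc},\qquad i_c(\Delta,p)=\sum_j\frac{v_{jc}}{Q_j(p)},\qquad \Phi(\Delta,p)=\frac1R\sum_c i_c(\Delta,p)^{-1/2}.$$

The number $i_c$ is the information that the slack can carry about positions inside cell $c$. Taking the infimum over designs with any number of cells, define
$$\Lambda(D)=\inf_{Err(\Delta)\le D}\ \max_p\ \Phi(\Delta,p).$$

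**Theorem 3.2 (Exact trade-off).** *On either domain, for every $\varepsilon>0$ and $D>D_*$, we have $0<\Lambda(D)<\infty$ and*
$$\mathcal R_n(D)=\bigl(\Lambda(D)+o(1)\bigr)\frac{\log n}{\sqrt{2\pi^3n}}.$$
*This error is attained when all users apply one piecewise-based mechanism with $n^{1/2+o(1)}$ pieces.*

**Challenges.** The lower bound must separate information that locates an input roughly from information that resolves fine scales. The upper bound must turn all of the slack into fine-scale information, spread it evenly over about $\log n$ scales, and preserve the report error.

### 3.2 Detailed Solutions

#### 3.2.1 Solution 1: From Mechanisms to Designs

Fix $R$ and a vector $p$ with positive entries. Let $P_0$ have density $Rp_c$ on $A_c$. For an $\varepsilon$-LDP mechanism, let $\nu$ be the message law under $P_0$, and let $q(x,w)$ be the $\nu$-density of the message $w$ on input $x$. Put
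$$J_c(\mathcal M)=\int \operatorname{Var}_{x\sim\mathrm{Unif}(A_c)}[q(x,w)]\,\nu(dw).$$

**Lemma 3.3.** *Let $\mathcal M$ be a randomly chosen $\varepsilon$-LDP mechanism that always has $Err\le D$. Some $R$-cell design $\Delta$ has $Err(\Delta)\le D+\lambda/R$ and $i_c(\Delta,p)\ge\mathbb E J_c(\mathcal M)$ for all $c$.*

**Lemma 3.4.**

*(a) On $(D_*,\infty)$, the function $\Lambda$ is finite, convex and continuous. It satisfies $\Lambda\ge B^{-1/2}$, with equality for $D\ge1$.*

*(b) For all $R$, $D>D_*$ and $\eta\in(0,1)$, some $p$ with positive entries satisfies $\Phi(\Delta,p)\ge(1-\eta)\Lambda(D)$ for every $R$-cell design with $Err(\Delta)\le D$.*

*Proof.* (Sketch) Averaging a likelihood over each cell gives a design, and its slack bounds the variance lost by averaging. Mixing designs gives convexity and a minimax identity. See Appendix A.1. ∎

#### 3.2.2 Solution 2: Pulse-width Mechanism

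We replace each probability $q_{jc}$ by a periodic two-level pulse with the same mean:
$$g_{jc}(\psi)=\begin{cases}Ka_j&\text{if }\ \|\psi\|\le\dfrac{q_{jc}-a_j}{2(K-1)a_j},\\[4pt] a_j&\text{otherwise.}\end{cases}$$
Its variance over one period is exactly $v_{jc}$.

**Definition 3.5.** Fix a design and integers $M,N\ge1$. Put $H=\sum_{k\le N}1/k$, $h=1/(4M)$ and $\mathcal S=\{0,\frac1{2M+1},\dots,\frac{2M}{2M+1}\}^R$. Choose disjoint short intervals $O_j$ close to the locations $y_j$. Divide each $O_j$ into slots indexed by $(k,\sigma)\in\{1,\dots,N\}\times\mathcal S$, with lengths proportional to $1/k$.

On input $x=(c+z)/R$ with $z\in[0,1)$, the *pulse-width mechanism* does the following.

1. Draw $k$ with probability $1/(kH)$, and draw $\sigma$ uniformly from $\mathcal S$.
2. Draw $j$ and $\varphi\in[0,1)$ with joint density $g_{jc}(\varphi+\sigma_c-khz)$.
3. Output the point at relative position $\varphi$ in slot $(k,\sigma)$ of $O_j$.

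The rough location of the report follows the design. Its fine position records a phase measurement of $z$ at a random frequency.

**Proposition 3.6.** *Let $Err(\Delta)<D$, $\max_p\Phi(\Delta,p)<\infty$ and $\eta>0$. There is an $\varepsilon$-LDP pulse-width mechanism with $Err\le D$ and $O(\sqrt n\log n)$ pieces, together with an estimator, such that*
$$\sup_P\mathbb E W_1(\hat P,P)\le\Bigl(\max_p\Phi(\Delta,p)+\eta+o(1)\Bigr)\frac{\log n}{\sqrt{2\pi^3n}}.$$

*Proof.* (Sketch) Under the frequency weights $1/k$, every harmonic of the pulse averages to a sawtooth with its jump at the input. All harmonics can therefore be used to estimate the same threshold. See Appendix A.2. ∎

#### 3.2.3 Solution 3: Matching Lower Bound

**Proposition 3.7.** *For $D>D_*$, we have $\mathcal R_n(D)\ge(\Lambda(D)-o(1))\log n/\sqrt{2\pi^3n}$.*

*Proof.* (Sketch) We perturb the density inside each cell at nearly $\sqrt n$ frequencies. Lemma 3.3 bounds the average curvature of the log-posterior, and a one-dimensional Gaussian comparison gives the constant. See Appendix A.3. ∎

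Theorem 3.2 follows from these propositions and Lemma 3.4(a). For the upper bound, take nearly optimal designs at error levels increasing to $D$. Let the design and $\eta$ change sufficiently slowly with $n$.

## 4 Optimal Trade-off for Circular Domain

### 4.1 Reduced and Closed Forms

For a probability density $s$ on the circle with $a\le s\le Ka$, the total slack is
$$\mathcal I(a,s)=\int(Ka-s)(s-a)=(K+1)a-Ka^2-\int s^2 .$$
This is jointly concave in $(a,s)$. Let $I(D)$ be its supremum subject to $\int\ell(\|u\|)s(u)\,du\le D$.

**Theorem 4.1.** *On the circular domain, $\Lambda(D)=I(D)^{-1/2}$ for every $D>D_*$.*

**Theorem 4.2.** *Take absolute error and put $\kappa=1/(K-1)$. Let $\rho>0$ be small enough that $S=\sqrt{\kappa^2+\kappa-\rho^2}$ is at least $\kappa+\rho$. Then*
$$I(D)=\frac{\rho}{3S^2}\qquad\text{at}\qquad D=\frac{\kappa^2+\kappa-\rho^2/3}{2S}-\frac\kappa2,$$
*and a trapezoid density is optimal. In particular, as $\delta\downarrow0$,*
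$$\Lambda(D_*+\delta)\sim\Bigl(\tfrac{32}{3}\,\delta\,\sinh^3(\varepsilon/2)\Bigr)^{-1/4}.$$

*Proof.* (Sketch) Concavity lets us average a design over its outputs, after centering each output at its location. The trapezoid satisfies the optimality conditions of the resulting program. See Appendix A.4. ∎

The designs used for Theorem 4.1 have equal floors, and their intervals $O_j$ may be taken to be equal arcs that tile the circle. The output density then has just two values, with ratio $K$. So the optimum is approached within the mechanism class of [1]. Each sloping side of the trapezoid becomes a comb of narrow pieces.

### 4.2 The Smallest Report Error

Let $D_0$ be the unique solution of
$$\int(\ell(\|u\|)-D_0)_+\,du=K\int(D_0-\ell(\|u\|))_+\,du. \tag{1}$$
Let $\alpha$ be the length of the arc $\{u:\ell(\|u\|)<D_0\}$. Let $s_*$ be the two-level density that is $K$ times higher on this arc than off it.

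For absolute error, $\alpha=1/(e^{\varepsilon/2}+1)$, and adding noise with density $s_*$ is the circular OGPM of [1]. For square error, (1) gives a different arc from the one stated there: $\alpha\to1/\sqrt3$ as $\varepsilon\to0$.

**Theorem 4.3.** *On the circular domain, $D_*=D_0$, and additive noise with density $s_*$ attains it. With constants depending only on $\varepsilon$ and $\ell$,*
$$\mathcal R_n(D_*)\asymp\max_{k\in\mathbb N,\ k\ge1}\frac1{k+\sqrt n\,\|k\alpha\|}.$$

*Proof.* (Sketch) Optimal report error forces every message to have a translate of $s_*$ as its likelihood. The $k$th Fourier coefficient of $s_*$ has order $\|k\alpha\|/k$. See Appendix A.5. ∎

Dirichlet's theorem gives a $k\le n^{1/4}$ with $\|k\alpha\|\le n^{-1/4}$. Hence $\mathcal R_n(D_*)\gtrsim n^{-1/4}$ for every $\varepsilon$. This order is attained when $\inf_k k\|k\alpha\|>0$. When $\alpha$ is rational, the error stays bounded away from zero, even with interaction and extra message content.

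## 5 Optimal Piece Number

**Theorem 5.1.** *On either domain, suppose that all users apply the same $\varepsilon$-LDP $m$-piece mechanism. Whatever its report error, every estimator satisfies*
$$\sup_P\mathbb E W_1(\hat P,P)\ge\frac{1}{320\pi^2\,\bigl\lceil(nm(K-1)^2)^{1/3}\bigr\rceil}.$$
*Moreover, for each $D>D_*$ there are $m_0,n_0$ such that, uniformly in $m\ge m_0$ and $n\ge n_0$,*
$$\mathcal R_{n,m}(D)\asymp(nm)^{-1/3}+\frac{\log n}{\sqrt n}.$$

*Proof.* (Sketch) All $m$-piece likelihoods of a mechanism lie close to one low-dimensional space, however their breakpoints move. Many perturbations of $P$ are therefore almost invisible. For the upper bound, we combine a hierarchy over about $m$ cells with a random threshold inside each cell. See Appendix A.6. ∎

Thus the optimal rate is reached exactly when $m\gtrsim\sqrt n/\log^3n$.

## 6 Discussion

**Empirical target.** The empirical distribution of the users' values has expected $W_1$ distance at most $1/(2\sqrt n)$ from $P$. The asymptotic results are therefore unchanged if it is the target.

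**Scope.** Theorem 5.1 concerns a single common mechanism. A randomly assigned choice among several mechanisms must be counted by their total number of pieces. Theorems 3.2 and 4.3 have no such restriction. On the classical domain, we give $\Lambda$ only in variational form and do not treat $D=D_*$. The leading constants describe large $n$ and do not rank mechanisms at a particular sample size.

## 7 Evaluations

Table 1 evaluates the formulas for the circle, absolute error and $\varepsilon=\log4$. Here $D_*=1/6$ and $\alpha=1/3$. The last column is $\sqrt{B/I(D)}$, the limiting ratio of $\mathcal R_n(D)$ to the best error with no constraint on reports.

**Table 1: The trade-off at $\varepsilon=\log 4$.**

| Noise density | Report error above $D_*$ | Relative Wasserstein error |
|---|---|---|
| OGPM | 0 | $\infty$ (inconsistent) |
| Trapezoid, $\rho=0.05$ | 0.19% | 3.86 |
| Trapezoid, $\rho=0.1$ | 0.77% | 2.71 |
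| Trapezoid, $\rho=0.2$ | 3.4% | 1.85 |
| Uniform | 50% | 1 |

## 8 Related Work

**Accuracy of single reports.** PM [2] and later work [7, 8] study the variance of unbiased reports, while [1] allows bias. The optimality of two-level mechanisms is a familiar theme [9, 10], and our identification of $D_*$ on the circle is an elementary argument of that kind. Pulse-width modulation is a standard idea in signal processing.

**Distribution estimation under LDP.** Cormode et al. [4] developed hierarchical and Hadamard-based range estimation. Liu, Hu and Kong [6] used randomized threshold comparisons. Appendix A.6 combines these two constructions.

The closest lower bound is due to Liu, Chang and Hu [5]. For $\varepsilon\le1$ and smooth densities, they show that the integrated squared error of the distribution function has minimax order $\log^2(n\varepsilon^2)/(n\varepsilon^2)$. They allow more general interaction than we do. They do not determine the constant or constrain report error or pieces. We borrow their cosine perturbations, with variances proportional to frequency.

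Information-trace bounds appear in [12], and the constant $B$ appears in sharp results for categorical data [11]. Our frequency weights follow the factorization viewpoint [13]. Acharya and Sun [14] bound the output alphabet needed by a common mechanism, whereas an $m$-piece mechanism has a continuum of outputs.

**Deconvolution.** Johnstone and Raimondo [15] studied the role of rational approximation in periodic boxcar deconvolution. Theorem 4.3 shows that optimal report error forces this phenomenon on every private protocol.

## 9 Conclusions

Accurate reports and accurate distribution estimates are competing objectives, and privacy slack determines their exact asymptotic trade-off. Three pieces minimize report error on the circle but lose a polynomial factor in distribution estimation. Any fixed positive allowance in report error restores the optimal rate, provided that the number of pieces grows almost as fast as $\sqrt n$.

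## A Proofs

We use four published results.

- **Minimax theorem [16].** Let a real function $f(\Delta,p)$ be continuous and concave in $p$ on a simplex. Suppose that every convex combination of $f(\Delta_1,\cdot)$ and $f(\Delta_2,\cdot)$ dominates some $f(\Delta_3,\cdot)$. Then $\max_p\inf_\Delta f=\inf_\Delta\max_pf$.
- **Mean central limit theorem [17].** The average of $n$ independent copies of a centered bounded variable $\xi$ has expected absolute value at most $\sqrt{2\operatorname{Var}(\xi)/(\pi n)}+\sup|\xi|/n$.
- **Brascamp–Lieb inequality [18].** Suppose that a law has a log-concave density with respect to $N(0,\operatorname{diag}(\tau_k^2))$. Then a function that is $L$-Lipschitz for the norm $(\sum\theta_k^2/\tau_k^2)^{1/2}$ has variance at most $L^2$.
- **Van Trees inequality [19].** Consider a smooth model on a cube, with a smooth prior that vanishes on the boundary. The Bayes squared error is at least $\operatorname{tr}(G^{-1})$, where $G$ is the prior's Fisher information matrix plus the expected Fisher information matrix of the data.

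### A.1 Proofs of Lemmas 3.3 and 3.4

**Lemma 3.3.** Choose jointly measurable densities, and let $a(w)=\operatorname{ess\,inf}_xq(x,w)$. By privacy and Fubini's theorem, $a(w)\le q(x,w)\le Ka(w)$ almost everywhere. Let $q_c(w)$ be the average of $q(\cdot,w)$ on $A_c$. By the choice of $\nu$, we have $\sum_cp_cq_c(w)=1$ almost surely. In particular, $1/K\le a(w)\le1$.

Averaging $(Ka-q)(q-a)\ge0$ over the cell gives the Bhatia–Davis bound
$$\operatorname{Var}_{A_c}q(\cdot,w)\le v_c(w):=(Ka(w)-q_c(w))(q_c(w)-a(w)).$$

Draw $\mathcal M$ and then $w\sim\nu$, and let $y$ be the report in $w$. Consider the bounded random vector $(q_c,\ q_c\ell_c(y),\ v_c)_c$. We have $\mathbb Eq_c=1$. We also have $\mathbb E q_c\ell_c(y)\le D+\lambda/R$, because $\ell_c(y)\le\ell(d(y,x))+\lambda/R$ for $x\in A_c$.

The mean of a bounded finite-dimensional random vector is a finite convex combination of its values on any set of full measure. Let the outcomes in this combination be $w_j$, with weights $t_j>0$. Put $q_{jc}=t_jq_c(w_j)$ and $a_j=t_ja(w_j)$, and let $y_j$ be the report in $w_j$. This is a design with the required error. It has $Q_j(p)=t_j$, so
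$$i_c=\sum_jt_jv_c(w_j)=\mathbb Ev_c\ge\mathbb EJ_c(\mathcal M).\qquad∎$$

**Lemma 3.4.** We use two operations on designs.

- *Refining* splits every cell into equally many subcells with the same probabilities. It does not increase $Err$, and it preserves $\max_p\Phi$.
- *Mixing* two designs on the same cells takes the disjoint union of their outputs, with floors and probabilities scaled by $t$ and $1-t$. Each $i_c$ is affine under mixing. Hence $\Phi$ is convex under mixing, as is $Err$.

Let $\Delta_0$ have one output, with probability $1$ and floor $(K+1)/(2K)$. It has $i_c=B$ and $Err\le1$.

(a) For $D>D_*$, Lemma 3.3 with large $R$ gives a design with error below $D$. Mixing in a little of $\Delta_0$ shows that $\Lambda(D)<\infty$. Mixing on a common refinement shows that $\Lambda$ is convex, and hence continuous.

For uniform $p$,
$$\frac1R\sum_cv_{jc}\le(K+1)a_jQ_j-Ka_j^2-Q_j^2\le BQ_j^2.$$
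Thus $R^{-1}\sum_ci_c\le B$, and Jensen's inequality gives $\Phi\ge B^{-1/2}$. The design $\Delta_0$ attains this value.

(b) Whether $i_c$ vanishes does not depend on $p$. Designs with some $i_c=0$ have $\Phi=\infty$ and may be ignored. For the others, Cauchy–Schwarz gives
$$\frac1{i_c}=\min\Bigl\{\sum_jb_j^2v_{jc}Q_j(p):\ \sum_jb_jv_{jc}=1\Bigr\}. \tag{2}$$
This is a minimum of linear functions of $p$, so $\Phi$ is concave in $p$. It is also continuous. By the minimax theorem, some $p^\circ$ has $\Phi(\Delta,p^\circ)\ge\Lambda(D)$ for all the designs in question. Mix $p^\circ$ with weight $\eta$ of the uniform vector, and use concavity and $\Phi\ge0$. ∎

### A.2 Proof of Proposition 3.6

Refine the design so that $R$ is large, take $M$ large, and put $N=\lceil\sqrt n\log n\rceil$. Then $H=(\frac12+o(1))\log n$. Constants in $O(\cdot)$ may depend on the design, $R$ and $M$, but not on $n$ or $P$.

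**Privacy, error and pieces.** On $O_j$, the output density takes only the values $a_j/|O_j|$ and $Ka_j/|O_j|$. Outside these intervals it vanishes for every input. This proves privacy. The output lies in $O_j$ with probability $q_{jc}$, so $Err\le D$ when the intervals are close enough to the $y_j$. Each of the $O(N)$ slots has at most three pieces.

**Choice of weights.** Let $p^*$ maximize $\Phi(\Delta,\cdot)$, and write $Q_j^*$ and $i_c^*$ for the values there. We keep these values fixed under refinement. Put
$$V_c(p)=\sum_j\frac{Q_j(p)\,v_{jc}}{(i_c^*Q_j^*)^2}.$$
The function $R^{-1}\sum_c\sqrt{V_c(p)}$ is concave. Direct differentiation shows that it has the same value and gradient as $\Phi$ at $p^*$. It is therefore also maximized at $p^*$:
$$\frac1R\sum_c\sqrt{V_c(p)}\le\Phi(\Delta,p^*)\quad\text{for all }p. \tag{3}$$

Expand $g_{jc}(\psi)=q_{jc}+2\sum_{r\ge1}\gamma_{jcr}\cos2\pi r\psi$, so that $v_{jc}=2\sum_r\gamma_{jcr}^2$. Let $v^M_{jc}$ be this sum truncated at $r=M$. Define $i_c^M$ and $V_c^M$ by substituting $v^M$ for $v$ throughout $i_c^*$ and $V_c$. As $M\to\infty$, they converge uniformly in $p$ and in the refinement.

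**The statistic.** A report determines $(j,k,\sigma,\varphi)$. For each cell $c$ and each $s\in[-1,2]$, put
$$T_c(s)=\frac{H}{\pi\, i_c^MQ_j^*}\sum_{r\le M}2\gamma_{jcr}\sin\bigl(2\pi r(khs-\varphi-\sigma_c)\bigr).$$

Suppose first that the input lies in a cell $c'\ne c$. Then $\sigma_c$ is uniform and independent of $(j,k,\varphi)$. Averaging over $\sigma_c$ integrates trigonometric polynomials of degree at most $2M$ exactly. Hence $T_c(s)$ has mean zero and second moment
$$\frac{H^2}{\pi^2}\sum_j\frac{q_{jc'}v_{jc}^M}{(i_c^MQ_j^*)^2}.$$

If the input lies in cell $c$, the bound $g_{jc}\le Ka_j\le KQ_j^*$ gives a second moment of at most $KH^2/(\pi^2i_c^M)$. So, with $p_c=P(A_c)$,
$$\mathbb E\,T_c(s)^2\le\frac{H^2}{\pi^2}\Bigl(V_c^M(p)+\frac{Kp_c}{i_c^M}\Bigr). \tag{4}$$

For the input $(c+z)/R$, integrating over $\varphi$ and summing over $j$ and $k$ gives the mean
$$\sum_{r\le M}b_{cr}\sum_{k\le N}\frac{\sin(2\pi krh(s-z))}{\pi k},\qquad b_{cr}=\sum_j\frac{2\gamma_{jcr}^2}{i_c^MQ_j^*}.$$
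The weights $b_{cr}$ are nonnegative and sum to one over $r$. For $|u|\le\frac12$, the sawtooth series satisfies
$$\sum_{k\le N}\frac{\sin2\pi ku}{\pi k}=\tfrac12\operatorname{sgn}u-u+O\Bigl(\min\Bigl\{1,\frac1{N|u|}\Bigr\}\Bigr).$$
This applies because $|rh(s-z)|\le\frac12$. With $\kappa_c=h\sum_rrb_{cr}\le\frac14$, we obtain
$$\mathbb E\,T_c(s)=\int_{A_c}\bigl[\tfrac12\operatorname{sgn}(s-z)-\kappa_c(s-z)\bigr]dP+e_c(s),\qquad\int_{-1}^2|e_c|=O\Bigl(\frac{\log N}N\Bigr). \tag{5}$$

**The estimator.** Put
$$U_c^-=\int_{-1}^0T_c(s)\,ds,\qquad U_c^+=\int_1^2T_c(s)\,ds,\qquad \hat p_c=\frac{U_c^+-U_c^-}{1-2\kappa_c}.$$
By (5), $\mathbb E\hat p_c=p_c+O(n^{-1/2})$. For $t=(c+s)/R$ with $s\in[0,1)$, let $\hat F(t)$ be the average over users of
$$T_c(s)-U_c^-+\kappa_c(s+\tfrac12)\hat p_c+\sum_{c'<c}\hat p_{c'}.$$
Again by (5), $\int|\mathbb E\hat F-F|=O(n^{-1/2})$.

Integrating the sines gives $|U_c^\pm|=O(H/k)$. Hence $\mathbb E(U_c^\pm)^2=O(H)$, and all terms other than $T_c(s)$ contribute fluctuations of size $O(\sqrt{H/n})$.

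Since $|T_c|=O(H)$, the mean central limit theorem and (4) give
$$\mathbb E\int|\hat F-F|\le\sqrt{\frac2\pi}\,\frac H{\pi\sqrt n}\cdot\frac1R\sum_c\Bigl(\sqrt{V_c^M(p)}+\sqrt{Kp_c/i_c^M}\Bigr)+O\Bigl(\sqrt{\frac Hn}\Bigr).$$
We have $R^{-1}\sum_c\sqrt{p_c}\le R^{-1/2}$. By (3), the average over cells is therefore at most $\Phi(\Delta,p^*)+\eta$ for large $R$ and $M$.

Finally, clip $\hat F$ to $[0,1]$ and take its increasing rearrangement. Neither step increases its $L^1$ distance from $F$, and that distance bounds $W_1$ on both domains. ∎

### A.3 Proof of Proposition 3.7

Fix a small $\eta>0$, a large $r>0$ and an integer $R\ge\lambda/\eta$. Take $p$ from Lemma 3.4(b) at error level $D+2\eta$. All $o(1)$ terms below are uniform over protocols and estimators. We include the estimator's randomness in the transcript.

**Step 1: the prior.** Put $N=\lfloor\sqrt n/\log^2n\rfloor$ and $\tau_k^2=k(\log n)^{3/2}/n$. Then
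$$\sum_{k\le N}\tau_k^2\le(\log n)^{-5/2},\qquad\sum_{k\le N}\tau_k^{-2}=o(n). \tag{6}$$
At $x=(c+z)/R$, let $P_\theta$ have density $R(p_c+f_c(z))$, where
$$f_c(z)=\sum_{k\le N}\theta_{ck}\sqrt2\cos\pi kz.$$
Its distribution function is
$$F_\theta(x)=F_0(x)+\sum_{k\le N}\theta_{ck}\frac{\sqrt2\sin\pi kz}{\pi k}.$$

Let $G$ be the convex set of $\theta$ with $\sup|f_c|\le\eta p_c$ for all $c$. Draw the $\theta_{ck}$ independently from $N(0,\tau_k^2)$, and condition on $G$.

By Bernstein's inequality for trigonometric polynomials, $\sup|f_c|$ is at most twice its maximum over a grid of $O(N)$ points. Before conditioning, (6) and the Gaussian maximal inequality therefore give $\mathbb E\sup|f_c|=O((\log n)^{-3/4})$. So the event $E=\{\theta\in G/2\}$ has prior probability $1-o(1)$.

**Step 2: the likelihood.** Let $q_i$ be the message density of user $i$ given the history, normalized as in Section 3.2.1. Relative to $\theta=0$, the transcript has likelihood
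$$\prod_i(1+\langle\theta,\beta_i\rangle),\qquad \beta_{ick}=\int_0^1q_i\Bigl(\frac{c+z}R,w_i\Bigr)\sqrt2\cos\pi kz\,dz.$$
On $G$, each factor lies in $[1-\eta,1+\eta]$. The posterior has a log-concave density with respect to the Gaussian.

By Bessel's inequality, $\sum_k\beta_{ick}^2$ is at most the variance of $q_i(\cdot,w_i)$ on $A_c$. Apply Lemma 3.3 to the mechanism of a uniformly chosen user, with the history drawn from its law under the prior. This gives a design $\Delta$ with $Err(\Delta)\le D+\eta$ and
$$\mathbb E\sum_{i,k}\beta_{ick}^2\le(1+\eta)\,n\,i_c(\Delta,p). \tag{7}$$
Mix in weight $\eta$ of $\Delta_0$ to obtain a design $\Delta'$. It has $Err(\Delta')\le D+2\eta$ and $i_c(\Delta',p)=(1-\eta)i_c(\Delta,p)+\eta B$.

**Step 3: one threshold.** Fix $t=(c+z)/R$ with $z\in[\eta,1-\eta]$. Let $u$ have coordinates $u_k=\sin\pi kz$ in block $c$, and zero coordinates elsewhere. The derivative of $F_\theta(t)$ in direction $u$ is
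$$L_z=\sum_{k\le N}\frac{\sqrt2\sin^2\pi kz}{\pi k}=\frac{\log N+O_\eta(1)}{\sqrt2\,\pi}.$$

Condition on the transcript and on the line $\theta+\mathbb Ru$. Let $\xi$ be the coefficient of $u$ along this line. Its density $\varrho$ is supported on a chord of $G$, where
$$-(\log\varrho)''\le\Omega_t:=\sum_k\frac{u_k^2}{\tau_k^2}+(1-\eta)^{-2}\sum_i\langle u,\beta_i\rangle^2.$$
An estimate $\tilde F(t)$ determines a point $\tilde\xi$ on the line, with $|\tilde F(t)-F_\theta(t)|=L_z|\xi-\tilde\xi|$. Let $m_r$ be the mean of $|Z|$ given $|Z|\le r$, for a standard normal $Z$. There are two cases.

*Case (i): the chord contains the interval $\tilde\xi\pm r\Omega_t^{-1/2}$.* For $|s|\le r\Omega_t^{-1/2}$, the function
$$\bigl(\varrho(\tilde\xi+s)+\varrho(\tilde\xi-s)\bigr)e^{\Omega_ts^2/2}$$
is even and convex, so it is nondecreasing in $|s|$. On $[0,r]$, the density of $\Omega_t^{1/2}|\xi-\tilde\xi|$ is thus a nondecreasing multiple of the normal density. The remaining values exceed $r\ge m_r$. So the conditional mean of $\Omega_t^{1/2}|\xi-\tilde\xi|$ is at least $m_r$.

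*Case (ii): it does not.* By Cauchy–Schwarz, moving $\xi$ by at most $2r\Omega_t^{-1/2}$ changes $f_c$ by at most $2r(2\sum\tau_k^2)^{1/2}=o(1)$. On $E$, for large $n$, all such moves stay in the chord. Therefore $|\xi-\tilde\xi|\ge r\Omega_t^{-1/2}$ on $E$.

Together the two cases give
$$\mathbb E|\tilde F(t)-F_\theta(t)|\ge m_rL_z\,\mathbb E\bigl[1_E\,\Omega_t^{-1/2}\bigr]. \tag{8}$$

**Step 4: all thresholds.** Orthogonality of the sines, (6) and (7) give, for large $n$,
$$\mathbb E\int_0^1\Omega_t\,dz\le\frac{1+\eta}{2(1-\eta)^3}\,n\,i_c(\Delta',p).$$
Hölder's inequality gives
$$\mathbb E\int_\eta^{1-\eta}1_E\,\Omega_t^{-1/2}dz\ge\bigl((1-2\eta)\Pr E\bigr)^{3/2}\Bigl(\mathbb E\int_0^1\Omega_t\,dz\Bigr)^{-1/2}.$$
Integrate (8), average over cells, and use $\Phi(\Delta',p)\ge(1-\eta)\Lambda(D+2\eta)$. Every function-valued estimator $\tilde F$ then satisfies
$$\mathbb E\int|\tilde F-F_\theta|\ge(1-O(\eta)-o(1))\,m_r\,\Lambda(D+2\eta)\,\frac{\log n}{2\pi\sqrt n}, \tag{9}$$
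with an absolute constant in $O(\eta)$. Since $m_r\to\sqrt{2/\pi}$ as $r\to\infty$ and $\Lambda$ is continuous, this proves the classical case.

**Step 5: the circle.** Here the loss is $\min_bZ_b$, where $Z_b=\int|\hat F-b-F_\theta|$. Condition on the transcript. Let $b_0$ minimize the conditional mean $\bar Z_b$, and put $\mu=\bar Z_{b_0}$. Applying (9) to $\hat F-b_0$ bounds $\mathbb E\mu$ from below.

Orthogonality of the sines shows that $Z_b$ is Lipschitz in the norm $(\sum\theta_{ck}^2/\tau_k^2)^{1/2}$, with constant at most
$$\omega_n=\max_k\tau_k/k=(\log n)^{3/4}/\sqrt n.$$
By the Brascamp–Lieb inequality, its conditional standard deviation is at most $\omega_n$.

Fix an integer $g\ge1$, and consider the grid $b_0+j\mu/g$ for $|j|\le4g$. We claim that
$$\min_bZ_b\ge(1-1/g)\mu-\sum_{b\in\text{grid}}|Z_b-\bar Z_b|.$$
If $Z_{b_0}>2\mu$, the right side is negative. Otherwise, a minimizer $b$ satisfies $|b-b_0|\le Z_b+Z_{b_0}\le4\mu$, so it is within $\mu/g$ of the grid. The claim then follows because $Z_b$ is 1-Lipschitz in $b$ and $\bar Z_b\ge\mu$.

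Hence $\mathbb EW_1\ge(1-1/g)\mathbb E\mu-(8g+1)\omega_n$. Since $\omega_n=o(\log n/\sqrt n)$ and $g$ is arbitrary, the circular case follows. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Take a design with $Err\le D$, and let $p$ be uniform. Define densities $s_j$ by $s_j(u)=q_{jc}/Q_j$ when $y_j+u\in A_c$. The density $\sum_jQ_js_j$ has expected loss at most $D$. By concavity,
$$\frac1R\sum_ci_c=\sum_jQ_j\,\mathcal I(a_j/Q_j,s_j)\le\mathcal I\Bigl(\sum_ja_j,\sum_jQ_js_j\Bigr)\le I(D).$$
Jensen's inequality gives $\Lambda(D)\ge I(D)^{-1/2}$.

Conversely, take a feasible pair $(a,s)$ with positive slack. Use $R$ outputs at the cell centers, with floors $a/R$. Let $q_{jc}$ be the integral of $s$ over the arc of length $1/R$ centered at $(j-c)/R$. This design has error at most $D+\lambda/R$.

The matrix $(v_{jc})$ is circulant. Write its row and column sums as $I_R/R$. Averaging $s$ over arcs does not increase $\int s^2$, so $I_R\ge\mathcal I(a,s)$. Taking $b_j=R/I_R$ in (2) gives $R^{-1}\sum_c1/i_c\le1/I_R$ for every $p$. Thus $\max_p\Phi\le\mathcal I(a,s)^{-1/2}$. Let $R\to\infty$ and use the continuity of $\Lambda$. ∎

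**Theorem 4.2.** Put $z=2\|u\|$, which is uniform on $[0,1]$ when $u$ is uniform. Put $c=S-\kappa$, so that $\rho\le c<\frac12$. Let $f(z)$ equal $1$ up to $c-\rho$, equal $0$ from $c+\rho$, and be linear in between. Then
$$\int f=c,\qquad\int f(1-f)=\frac\rho3,\qquad\int zf=\frac{c^2}2+\frac{\rho^2}6.$$
The pair $a_0=\kappa/S$, $s_0=(\kappa+f)/S$ therefore has the stated error and slack.

To prove optimality, extend the sloping part of $s_0$ to a linear function $l(z)$, with slope $-1/(2\rho S)$. Write $s_0=l-e_++e_-$, where $e_+=(l-Ka_0)_+$ and $e_-=(a_0-l)_+$. Any feasible $(a,s)$ satisfies $\int l(s-s_0)\ge0$, by the error constraint. Concavity and the bounds $a\le s\le Ka$ now give
$$\begin{aligned}\mathcal I(a,s)-\mathcal I(a_0,s_0)&\le(K+1-2Ka_0)(a-a_0)-2\int s_0(s-s_0)\\&\le(a-a_0)\Bigl[K+1-2Ka_0+2K\int e_+-2\int e_-\Bigr].\end{aligned}$$
Here $\int e_+=(c-\rho)^2/(4\rho S)$ and $\int e_-=(1-c-\rho)^2/(4\rho S)$. Multiplying the bracket by $2\kappa\rho S$ gives $S^2+\rho^2-\kappa^2-\kappa$, which is zero. So the pair is optimal.

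Put $b=\kappa^2+\kappa=1/(4B)$. By (1) and the first part of Theorem 4.3, $D_*=(\sqrt b-\kappa)/2$. As $\rho\to0$, we have $D-D_*\sim\rho^2/(12\sqrt b)$ and $I(D)\sim\rho/(3b)$. Eliminating $\rho$ gives the last claim. ∎

### A.5 Proof of Theorem 4.3

**Uniqueness.** Let $s$ be a density with $a\le s\le Ka$. By (1),
$$\int(\ell-D_0)s\ge a\int(\ell-D_0)_+-Ka\int(D_0-\ell)_+=0,$$
with equality exactly when $s=s_*$ almost everywhere.

For uniform input, the normalized likelihood $q(\cdot,w)$ is such a density. Centering it at the report $y$ and averaging over $w$ shows that $Err\ge D_0$. Additive noise with density $s_*$ attains this value. Moreover, $Err=D_0$ forces $q(x,w)=s_*(x-y)$ almost everywhere.

The Fourier coefficient $\hat s_*(k)$ is a fixed multiple of $\sin(\pi k\alpha)/k$. Hence $|\hat s_*(k)|\asymp\|k\alpha\|/k$. Put $Q=\min_{k\ge1}(k+\sqrt n\|k\alpha\|)$.

**Lower bound.** Take a minimizing $k$ and put $\beta=c_0k/Q$, for a small constant $c_0$. Compare the uniform density with $1+\beta\cos2\pi kx$. The test function $\cos(2\pi kx)/(2\pi k)$ shows that their distance is at least $c_0/(4\pi Q)$.

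Given any history, the next message has likelihood ratio $1+\beta\hat s_*(k)\cos2\pi ky$. By the chain rule, the transcripts have Kullback–Leibler divergence at most $n\beta^2\hat s_*(k)^2=O(c_0^2)$. Le Cam's two-point bound gives $\mathcal R_n(D_*)\gtrsim1/Q$.

**Upper bound.** For $1\le k\le Q/2$, we have $\|k\alpha\|\ge Q/(2\sqrt n)$. The points $k\alpha$ with $0\le k\le Q/2$ are therefore separated by this amount on the circle. It follows that
$$\sum_{1\le k\le Q/2}\|k\alpha\|^{-2}=O(n/Q^2).$$

Let $\mathcal J$ be a Jackson kernel of degree at most $Q/2$. It is a probability density with $\int\|u\|\mathcal J(u)\,du=O(1/Q)$, so $W_1(\mathcal J*P,P)=O(1/Q)$.

Estimate the Fourier coefficients of $\mathcal J*P$ by multiplying the empirical coefficients of the reports by $\hat{\mathcal J}(k)/\hat s_*(k)$. These estimates are unbiased and have variance $O(k^2/(n\|k\alpha\|^2))$. By Parseval's identity, the mean-zero primitive of the error has expected squared $L^2$ norm $O(1/Q^2)$. This norm bounds the $W_1$ error of the signed estimate. Passing to a nearest probability measure at most doubles the total error. ∎

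### A.6 Proof of Theorem 5.1

**Lower bound.** Let $q(x,y)$ now denote the Lebesgue density of the output. Put $\bar q=\int q(x,\cdot)\,dx$, $d\nu=\bar q\,dy$ and $r_x=q(x,\cdot)/\bar q$. Privacy gives $|r_x-1|\le K-1$. It also shows that $\bar q$ is within a factor $K$ of a fixed step function, so $1/\bar q\in L^2(\nu)$.

Let $J=\lceil(nm(K-1)^2)^{1/3}\rceil$. Cut the output range into $J$ intervals $O$ of $\nu$-mass $1/J$. Let $V\subset L^2(\nu)$ be spanned by the functions $1_O$ and $1_O/\bar q$, so that $\dim V\le2J$.

On an interval that contains no breakpoint of $q(x,\cdot)$, the function $r_x$ is a multiple of $1/\bar q$. On each of the at most $m$ other intervals, approximate $r_x$ by $1$. This gives
$$\operatorname{dist}(r_x,V)^2\le m(K-1)^2/J\quad\text{for every }x. \tag{10}$$

Cut the input domain into $k=4J$ equal cells. Let $\psi_i$ equal $1$ on the left half of cell $i$, $-1$ on its right half, and $0$ elsewhere. Consider the densities $1+\frac12\sum_i\theta_i\psi_i$ for $\theta\in[-1,1]^k$. Use the prior $\prod_i\cos^2(\pi\theta_i/2)$, whose Fisher information is $\pi^2\mathrm{Id}$.

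With $b_i=\int\psi_i(x)r_x\,dx$, one output has $\nu$-density $1+\frac12\sum_i\theta_ib_i\ge\frac12$. Its Fisher information is at most $\Gamma/2$, where $\Gamma$ is the Gram matrix of the $b_i$. Projecting the $b_i$ onto $V$ and $V^\perp$ splits this matrix as $\Gamma_1+\Gamma_2$. By (10),
$$\operatorname{rank}\Gamma_1\le2J,\qquad n\operatorname{tr}\Gamma_2\le\frac{nm(K-1)^2}{Jk}\le\frac J4.$$
Choose $2J$ orthonormal vectors in the kernel of $\Gamma_1$. The van Trees inequality, followed by Cauchy–Schwarz along these vectors, gives
$$\mathbb E|\hat\theta-\theta|^2\ge\operatorname{tr}\bigl((\pi^2\mathrm{Id}+n\Gamma/2)^{-1}\bigr)\ge\frac{(2J)^2}{2\pi^2J+J/8}\ge\frac J5.$$

Let $\chi_i$ be the restriction of $\sin(2\pi kx)/(2\pi k)$ to cell $i$. Every sum $\sum_i\pm\chi_i$ is 1-Lipschitz on both domains, and $\int\chi_i\,dP_\theta=\theta_i/(2\pi^2k^2)$. Given $\hat P$, let $\hat\theta_i$ be $2\pi^2k^2\int\chi_i\,d\hat P$, clipped to $[-1,1]$. Then
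$$W_1(\hat P,P_\theta)\ge\frac{\sum_i|\hat\theta_i-\theta_i|}{2\pi^2k^2}\ge\frac{|\hat\theta-\theta|^2}{4\pi^2k^2}.$$
Taking expectations proves the first assertion. The lower bound of order $\log n/\sqrt n$ follows from Theorem 3.2.

**Upper bound.** Choose a design with error below $D$, and spread its outputs uniformly over disjoint short intervals near their locations. Run this mechanism with probability $1-\eta$. Otherwise, run the auxiliary mechanism below, encoded in one more disjoint interval. For a small fixed $\eta$, the report error is at most $D$.

Let $2^L$ be the largest power of two not exceeding $\min\{m/16,\sqrt n\}$. Let $g_l$ index the dyadic interval of length $2^{-l}$ that contains $x$, and put $z=2^Lx-g_L$. Let $\mathsf H_l$ be a Hadamard matrix of order $2^l$, and put $\tau=(K-1)/(K+1)$. The auxiliary mechanism chooses one of two branches with equal probability.

1. Draw a level $l\in\{1,\dots,L\}$ and a column $e$ of $\mathsf H_l$ uniformly. Send them with a sign $\zeta$ of mean $\tau\,\mathsf H_l(g_l,e)$.
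2. Draw a column $e$ of $\mathsf H_L$ and a threshold $u\in[0,1]$ uniformly. Send them with a sign $\zeta$ of mean $\tau\,\mathsf H_L(g_L,e)\,1\{z\le u\}$.

Both branches are $\varepsilon$-LDP. Encode each $(l,e,\zeta)$ of the first branch by a uniform point in its own slot. Encode each $(e,\zeta)$ of the second branch by a slot, with $u$ as the position inside it. This uses at most $8\cdot2^L\le m/2$ pieces, so the total is at most $m$ for large $m_0$.

Multiply $\zeta\,\mathsf H_l(g,e)$ by $2L/(\eta\tau)$ on messages of level $l$, and use zero on all other messages. By Hadamard orthogonality, this estimates the mass of dyadic interval $g$ without bias. Its second moment is $O(L)$. A prefix $[0,g2^{-L})$ uses at most one interval per level, and different levels occur on disjoint events. The prefix therefore has an unbiased estimate with second moment $O(L^2)$.

Next split $[0,1]$ into $r=\lceil(n/4^L)^{1/3}\rceil$ equal windows. For $t=(g+s)2^{-L}$ with $s$ in window $E$, add to the prefix estimate the second-branch statistic
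$$\frac{2r}{\eta\tau}\,\zeta\,\mathsf H_L(g,e)\,1\{u\in E\}.$$
Its second moment is $O(r)$. The mean of the sum is the average of $F$ over the corresponding interval of length $1/(r2^L)$. Since $F$ is monotone, the integrated bias is at most $1/(r2^L)$.

Average over users, clip and rearrange as in Appendix A.2. The resulting error is
$$O\Bigl(\frac{L+\sqrt r}{\sqrt n}+\frac1{r2^L}\Bigr)=O\Bigl(\frac{\log n}{\sqrt n}+(n2^L)^{-1/3}\Bigr)=O\Bigl(\frac{\log n}{\sqrt n}+(nm)^{-1/3}\Bigr).\qquad∎$$
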